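# OPTIMAL INCLUSION INTERVALS FOR SINGULAR VALUES FROM TWO SEARCH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided subspace method for the SVD, such as JDSVD, knows a real $m\times n$ matrix $A$ on its search spaces through the products $AV$ and $A^TU$. We ask how many singular values these data force into a given interval of the positive axis. We introduce a one-parameter family of small symmetric matrices whose numbers of negative eigenvalues are lower bounds for this count. If both search spaces have dimension at most $\min\{m,n\}/2$, we prove that the family determines the least possible count. Together with interlacing, it then also gives the best bound for any singular value in terms of an a priori bound for another, up to an arbitrarily small relaxation. Lehmann's test for the augmented matrix is one member of the family, and its lower bound for the smallest singular value can be too small by an arbitrarily large factor. We deduce residual bounds of Kahan and Kato–Temple type that are sharp for one pair of vectors.

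**Key words.** Singular value decomposition, JDSVD, Lehmann intervals, residual bounds, matrix completion, inertia, augmented matrix.

**AMS subject classifications.** 65F15 (15A18, 15A42, 15A83).

## 1. Introduction

Suppose that an iterative method has built a left and a right search space for a large real matrix $A$, with orthonormal bases $U$ and $V$, and that we know $AV$ and $A^TU$. In suitable orthonormal bases,

$$A=\begin{pmatrix}H&A_{12}\\ A_{21}&A_{22}\end{pmatrix},\qquad H=U^TAV, \tag{1.1}$$

where only $A_{22}$ is unknown. How many singular values must a given interval contain, whatever $A_{22}$ may be?

The question is suggested by Hochstenbach's JDSVD method [6], in which neither search space need be the image of the other. In [6, §4] it is observed that, with two spaces, the optimality properties of the Rayleigh–Ritz method are divided among different Galerkin choices. The matrix $H$ minimizes the residuals, while the singular values of $AV$ and $A^TU$ are better in the minimax sense. This leaves open what all the data imply together.

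For the symmetric eigenvalue problem with one search space, the answer is given by Lehmann's optimal intervals [11]; see also [13, Ch. 10] and [2]. For singular values there are two lines of related work.

The first treats (1.1) as a completion problem. Parrott [14] and Davis, Kahan, and Weinberger [3] determine the least possible norm. Gohberg, Rodman, Shalom, and Woerdeman [4] give bounds for the other singular values of completions. These results concern one singular value at a time, that is, counts in half-lines. A bounded interval involves two singular values at once.

The second applies symmetric theory to the *augmented matrix*

$$\widehat A=\begin{pmatrix}0&A\\ A^T&0\end{pmatrix}. \tag{1.2}$$

This is the route to the quadratic residual bounds in [12] and, more recently, in [10, 5, 16]. Those bounds need information on the singular values of $A_{22}$, which we do not assume. Without it, one can apply Lehmann's theorem to $\widehat A$ and the basis $\operatorname{diag}(U,V)$. The resulting intervals are optimal over all symmetric completions. However, most of these completions do not have the zero blocks of (1.2), and we will see that this matters.

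In this paper we answer the question for search spaces of dimension at most half the smaller dimension of $A$. The answer is obtained by giving the two search spaces different weights in Lehmann's test and adjusting the coupling between them. It is easy to verify that each weighted test is valid. Our main result is that one scalar weight is enough: what none of these tests can certify is false for some matrix with the same data. We have not found the weighted tests, or a solution of this completion problem, in the literature.

Section 2 collects the tools. The tests are introduced in §3, and their optimality is proved in §4. In §5 we derive explicit bounds in terms of residual norms, one of which sharpens the first inequality of [6, Th. 4.5]. Computation and comparisons are the subject of §6, and §7 contains the conclusions.

## 2. Preparations

Let $A$ be a real $m\times n$ matrix. After a transposition if necessary, we assume $m\ge n$. Let $U$ ($m\times k$) and $V$ ($n\times l$) have orthonormal columns, with $k,l\geq 1$, and put

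$$Y=AV,\qquad Z=A^TU,\qquad H=U^TY=Z^TV.$$

The matrices that agree with the data form the set

$$\mathcal A=\{B\in\mathbb R^{m\times n}: BV=Y,\ B^TU=Z\}.$$

We write $\|\cdot\|$ for the two-norm and $\sigma_h(M)$ for the $h$-th largest singular value of $M$. We set $\sigma_h(M)=\infty$ for $h\le0$, and $\sigma_h(M)=0$ if $h$ exceeds the smaller dimension of $M$. Singular values are counted with multiplicity, so $A$ has $n$ of them.

Up to orthogonal transformations, $Y$ and $Z^T$ arise from any $B\in\mathcal A$ by deleting $n-l$ columns and $m-k$ rows, respectively. This gives the following interlacing inequalities.

**Lemma 2.1.** [7, Cor. 3.1.3] *For $B\in\mathcal A$ and every $h$,*

$$\max\{\sigma_h(Y),\sigma_h(Z)\}\le\sigma_h(B)\le\min\{\sigma_{h-n+l}(Y),\sigma_{h-m+k}(Z)\}.$$

For a real quadratic form or symmetric matrix $K$, let $\nu_+(K)$, $\nu_-(K)$, and $\pi(K)$ be the numbers of positive, negative, and nonnegative eigenvalues. Thus $\pi(K)$ is the largest dimension of a subspace on which $K\ge0$.

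**Lemma 2.2.** *If $K\ge0$ on a subspace $\mathcal S$ and $\dim\mathcal S\le h\le\nu_+(K)$, then $\mathcal S$ lies in an $h$-dimensional subspace on which $K\ge0$.*

*Proof.* If $\dim\mathcal S<\nu_+(K)$, then a positive definite subspace of dimension $\nu_+(K)$ contains a vector $x\ne0$ that is $K$-orthogonal to $\mathcal S$. Since $K(x)>0$, this vector is not in $\mathcal S$. Adjoin it and repeat. $\square$

The next result is Yuan's lemma [15] when $e=1$. The general case is a form of the max-min principle announced by Karow [8]. We include a proof for completeness.

**Lemma 2.3.** *Let $K_0,K_1$ be real symmetric matrices with $\pi((1-t)K_0+tK_1)\ge e$ for all $t\in[0,1]$. Then there is an $e$-dimensional subspace on which $K_0\ge0$ and $K_1\ge0$.*

*Proof.* Adding positive definite matrices to $K_0$ and $K_1$ preserves the hypothesis. The conclusion is preserved under limits, because the set of $e$-dimensional subspaces is compact. We may therefore assume that $K_0$ is nonsingular and that $K_0^{-1}K_1$ has distinct eigenvalues.

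The space then splits into real invariant subspaces of $K_0^{-1}K_1$: a line for each real eigenvalue and a plane for each nonreal pair. These blocks are mutually orthogonal for both forms. It suffices to find $e$ nonzero vectors, supported on disjoint sets of blocks, on each of which both forms are nonnegative. Write $K_t=(1-t)K_0+tK_1$.

On a plane, $K_0$ is indefinite, since otherwise the eigenvalues would be real. Choose a basis in which $K_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. As the eigenvalues are nonreal, the diagonal entries of $K_1$ have a negative product. Hence the plane contributes exactly one to $\pi(K_t)$ for every $t$, and one of its basis vectors is nonnegative for both forms.

A line on which both forms are nonnegative also contributes one for every $t$, and supplies one vector. A line on which both are negative contributes nothing.

Suppose that $e'>0$ vectors are still missing. On a suitably scaled basis vector of each remaining line, $K_t$ takes the value $\lambda_h-t$ with $\lambda_h\in[0,1)$, or the value $t-\mu_h$ with $\mu_h\in(0,1]$. For every $t\in[0,1]$, at least $e'$ of these values are nonnegative. Taking $t=0$ and $t=1$ shows that there are at least $e'$ lines of each kind.

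Order them so that $\lambda_1\ge\lambda_2\ge\cdots$ and $\mu_1\le\mu_2\le\cdots$. Then $\lambda_h\ge\mu_{e'+1-h}$ for $1\le h\le e'$. Otherwise, a $t$ strictly between these two numbers would give at most $(h-1)+(e'-h)<e'$ nonnegative values. On the sum of the two corresponding basis vectors, every $K_t$ takes the value $\lambda_h-\mu_{e'+1-h}\ge0$. These $e'$ sums are the missing vectors. $\square$

## 3. The weighted inclusion tests

Let $0<\alpha<\beta$. For a *weight* $\gamma>0$, put

$$p=\gamma\alpha\beta,\qquad q=\gamma^{-1}\alpha\beta,\qquad \omega=(\alpha^2+\beta^2+p+q)^{1/2}.$$

These numbers are chosen so that, for all $\sigma$,

$$(\sigma^2+p)(\sigma^2+q)-\omega^2\sigma^2=(\sigma^2-\alpha^2)(\sigma^2-\beta^2). \tag{3.1}$$

**Definition 3.1.** *The test matrix and the certified count of the interval $(\alpha,\beta)$ are*

$$L_\gamma=\begin{pmatrix}Z^TZ+pI_k&-\omega H\\ -\omega H^T&Y^TY+qI_l\end{pmatrix},\qquad \kappa(\alpha,\beta)=\max_{\gamma>0}\ \nu_-(L_\gamma).$$

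The diagonal blocks of $L_\gamma$ are positive definite, so $\kappa\le\min\{k,l\}$.

**Theorem 3.2.** *Every $B\in\mathcal A$ has at least $\kappa(\alpha,\beta)$ singular values in $(\alpha,\beta)$.*

*Proof.* With $W=\operatorname{diag}(U,V)$ we have

$$L_\gamma=W^T\begin{pmatrix}BB^T+pI_m&-\omega B\\ -\omega B^T&B^TB+qI_n\end{pmatrix}W.$$

By the SVD of $B$, the middle factor is orthogonally similar to the direct sum of $pI_{m-n}$ and the matrices

$$\begin{pmatrix}\sigma^2+p&-\omega\sigma\\ -\omega\sigma&\sigma^2+q\end{pmatrix},\qquad\sigma=\sigma_1(B),\dots,\sigma_n(B).$$

Such a matrix has positive trace and determinant (3.1). It therefore has one negative eigenvalue if $\alpha<\sigma<\beta$, and none otherwise. Restriction to a subspace cannot increase $\nu_-$. $\square$

For $\gamma=1$ we have $\omega=\alpha+\beta$ and

$$L_1=W^T(\widehat A-\alpha I)(\widehat A-\beta I)W.$$

This is Lehmann's test for the augmented matrix.

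## 4. Optimality of the tests

Throughout this section we assume

$$m\ge n\ge2\max\{k,l\}. \tag{4.1}$$

The following theorem says that Lemma 2.1 and Theorem 3.2 are the only obstructions to moving two singular values apart.

**Theorem 4.1.** *Assume (4.1). Let $0<\alpha<\beta$ and $0\le i<j\le n+1$. The following statements are equivalent.*

(a) *For every $\varepsilon>0$ there is a $B\in\mathcal A$ with $\sigma_i(B)>\beta-\varepsilon$ and $\sigma_j(B)<\alpha+\varepsilon$.*

(b) *The data satisfy*

$$\max\{\sigma_j(Y),\sigma_j(Z)\}\le\alpha,\qquad \min\{\sigma_{i-n+l}(Y),\sigma_{i-m+k}(Z)\}\ge\beta,\qquad \kappa(\alpha,\beta)\le j-i-1.$$

### 4.1. Graphs and quadratic forms

We replace a matrix by its graph in a space with an indefinite form, a familiar device in interpolation theory [1]. Here two forms have to be handled at once, one for each endpoint.

For $\xi=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $\tau>0$, define

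$$\Phi_\tau(\xi)=\|y\|^2-\tau^2\|x\|^2.$$

Consider the subspaces

$$\mathcal G_0=\{(Vd,Yd):d\in\mathbb R^l\}\ \subset\ \mathcal G_1=\{(x,y):U^Ty=Z^Tx\},$$

of dimensions $l$ and $m+n-k$. A matrix $B$ belongs to $\mathcal A$ if and only if its graph $\{(x,Bx)\}$ contains $\mathcal G_0$ and is contained in $\mathcal G_1$.

For $t>0$, define a quadratic form on $\mathcal G_1\times\mathcal G_0$ by

$$\Psi_t(\xi,g)=\Phi_\beta(\xi+g)-t\,\Phi_\alpha(\xi).$$

**Lemma 4.2.** *Under (4.1),*

$$\kappa(\alpha,\beta)=l-\min_{t>0}\pi(\Psi_t).$$

*In particular, $\kappa$ does not increase when the interval shrinks.*

*Proof.* If $t\le1$, then $\Psi_t\ge0$ on the vectors with $g=0$, $x=0$, $U^Ty=0$. If $t\ge\beta^2/\alpha^2$, then $\Psi_t\ge0$ on the vectors with $g=0$, $y=0$, $Z^Tx=0$. Both subspaces have dimension at least $n-k\ge l$. So $\pi(\Psi_t)\ge l$ in these cases.

Now let $1<t<\beta^2/\alpha^2$, and put

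$$w=t-1,\qquad p=\frac{\beta^2-t\alpha^2}{w},\qquad\text{so that}\qquad t=\frac{p+\beta^2}{p+\alpha^2}.$$

As $t$ runs through this range, $\gamma=p/(\alpha\beta)$ runs through $(0,\infty)$. It remains to show that $\pi(\Psi_t)=l-\nu_-(L_\gamma)$.

With $g=(Vd,Yd)$,

$$\Psi_t=-w(\|y\|^2+p\|x\|^2)+2y^TYd-2\beta^2x^TVd+\|Yd\|^2-\beta^2\|d\|^2.$$

The part that is quadratic in $\xi$ is negative definite. Completing the square gives $\pi(\Psi_t)=l-\nu_-(M)$, where $M(d)=\max_{\xi\in\mathcal G_1}\Psi_t$.

We impose the constraint $\xi\in\mathcal G_1$ by the Lagrange term $-2c^T(U^Ty-Z^Tx)$, with $c\in\mathbb R^k$, and maximize over all $x$ and $y$. This gives $wM(d)=\min_cN(c,d)$, where

$$\begin{aligned}N(c,d)&=\|Yd-Uc\|^2+p^{-1}\|\beta^2Vd-Zc\|^2+w(\|Yd\|^2-\beta^2\|d\|^2)\\ &=p^{-1}c^T(Z^TZ+pI)c-2(1+\beta^2/p)\,c^THd+t\,d^T(Y^TY+qI)d.\end{aligned}$$

In the last step we used $\beta^4/p-w\beta^2=t\alpha^2\beta^2/p=tq$. As $N$ is positive definite in $c$, we have $\nu_-(M)=\nu_-(N)$. Finally,

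$$\frac{(p+\beta^2)^2}{pt}=\frac{(p+\alpha^2)(p+\beta^2)}p=\omega^2,$$

so the form $N(\sqrt p\,c,\ d/\sqrt t)$ has the matrix $L_\gamma$. This proves the formula.

For fixed $t$, raising $\alpha$ or lowering $\beta$ does not decrease any value of $\Psi_t$. This gives the last statement. $\square$

### 4.2. Proof of Theorem 4.1

Suppose that (a) holds. The first two inequalities in (b) follow from Lemma 2.1. Negative eigenvalues persist under small perturbations, so $\kappa(\alpha+\varepsilon,\beta-\varepsilon)\ge\kappa(\alpha,\beta)$ for small $\varepsilon$. The matrix $B$ in (a) has at most $j-i-1$ singular values in $(\alpha+\varepsilon,\beta-\varepsilon)$. Theorem 3.2 now gives the third inequality.

Conversely, suppose that (b) holds. Let $0<\varepsilon<(\beta-\alpha)/2$, and put $\alpha_1=\alpha+\varepsilon$ and $\beta_1=\beta-\varepsilon$. We raise $\alpha$ and lower $\beta$ slightly, keeping $\alpha<\alpha_1$ and $\beta>\beta_1$, so that neither is a singular value of $Y$ or $Z$. We keep the names $\alpha,\beta$ for the new endpoints.

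Let $n_Y(\tau)$ and $n_Z(\tau)$ be the numbers of singular values of $Y$ and $Z$ that exceed $\tau$. By (b) and Lemma 4.2,

$$n_Y(\alpha),\,n_Z(\alpha)\le j-1,\qquad n_Y(\beta)\ge i-n+l,\qquad n_Z(\beta)\ge i-m+k, \tag{4.2}$$

and

$$\pi(\Psi_t)\ge l-(j-i-1)\qquad(t>0). \tag{4.3}$$

*Step 1: forms on the quotient.* Let $\tau\in\{\alpha,\beta\}$. On $\mathcal G_0$, the form $\Phi_\tau$ is nondegenerate, with $(\nu_+,\nu_-)=(n_Y(\tau),\,l-n_Y(\tau))$.

On the whole space, $(\nu_+,\nu_-)=(m,n)$. The $\Phi_\tau$-orthogonal complement of $\mathcal G_1$ consists of the vectors $(\tau^{-2}Zc,Uc)$. There $\Phi_\tau=\|c\|^2-\tau^{-2}\|Zc\|^2$, which is nondegenerate with $\nu_-=n_Z(\tau)$. Hence $\Phi_\tau$ is nondegenerate on $\mathcal G_1$, with $(\nu_+,\nu_-)=(m-k+n_Z(\tau),\,n-n_Z(\tau))$.

Let $\mathcal Q=\mathcal G_1/\mathcal G_0$. Each class $\zeta\in\mathcal Q$ has a unique representative $\zeta_\tau$ that is $\Phi_\tau$-orthogonal to $\mathcal G_0$, and $\zeta_\tau$ depends linearly on $\zeta$. Put $\phi_\tau(\zeta)=\Phi_\tau(\zeta_\tau)$. Subtracting inertias, we find

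$$\nu_+(\phi_\beta)=m-k+n_Z(\beta)-n_Y(\beta),\qquad \nu_-(\phi_\alpha)=n-l-n_Z(\alpha)+n_Y(\alpha).$$

Define

$$h_\beta=\max\{0,\ i-n_Y(\beta)\},\qquad h_\alpha=\max\{0,\ n-j+1-l+n_Y(\alpha)\},$$

and $e=\max\{0,\ h_\alpha+h_\beta-(n-l)\}$. The four inequalities (4.2) give

$$h_\beta\le\min\{n-l,\ \nu_+(\phi_\beta)\},\qquad h_\alpha\le\min\{n-l,\ \nu_-(\phi_\alpha)\}. \tag{4.4}$$

In particular, $e\le\min\{h_\alpha,h_\beta\}$.

*Step 2: a common subspace.* We claim that $\mathcal Q$ has an $e$-dimensional subspace $\mathcal E$ on which $\phi_\beta\ge0$ and $\phi_\alpha\le0$. We may assume $e>0$. Then $h_\alpha,h_\beta>0$, and so

$$e=n_Y(\alpha)-n_Y(\beta)-(j-i-1).$$

Given $(\xi,g)\in\mathcal G_1\times\mathcal G_0$, let $\zeta$ be the class of $\xi$, and write $\xi=\zeta_\alpha+g_1$ and $\xi+g=\zeta_\beta+g_2$. The map $(\xi,g)\mapsto(\zeta,g_1,g_2)$ is a linear bijection onto $\mathcal Q\times\mathcal G_0\times\mathcal G_0$, and

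$$\Psi_t(\xi,g)=(\phi_\beta-t\phi_\alpha)(\zeta)-t\,\Phi_\alpha(g_1)+\Phi_\beta(g_2).$$

Therefore

$$\pi(\Psi_t)=\pi(\phi_\beta-t\phi_\alpha)+l-n_Y(\alpha)+n_Y(\beta).$$

By (4.3), $\pi(\phi_\beta-t\phi_\alpha)\ge e$ for all $t>0$. By (4.4), also $\pi(\phi_\beta)\ge e$ and $\pi(-\phi_\alpha)\ge e$. Lemma 2.3, applied to $\phi_\beta$ and $-\phi_\alpha$, proves the claim.

*Step 3: a subspace of dimension $n$.* By Lemma 2.2 and (4.4), we can extend $\mathcal E$ to a subspace $\mathcal S_\beta$ of dimension $h_\beta$ on which $\phi_\beta\ge0$. We can also extend it to a subspace $\mathcal S_\alpha$ of dimension $h_\alpha$ on which $\phi_\alpha\le0$. Then

$$\dim(\mathcal S_\alpha+\mathcal S_\beta)\le h_\alpha+h_\beta-e\le n-l.$$

Enlarge this sum to an $(n-l)$-dimensional subspace of $\mathcal Q$, and let $\mathcal G$ be its preimage in $\mathcal G_1$. Thus $\mathcal G_0\subset\mathcal G\subset\mathcal G_1$ and $\dim\mathcal G=n$.

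Take the representatives $\zeta_\beta$ of the classes in $\mathcal S_\beta$, together with a maximal subspace of $\mathcal G_0$ on which $\Phi_\beta$ is positive definite. These two parts are $\Phi_\beta$-orthogonal. They span a subspace $\mathcal G_+\subset\mathcal G$ with

$$\Phi_\beta\ge0\ \text{ on }\mathcal G_+,\qquad\dim\mathcal G_+=h_\beta+n_Y(\beta)\ge i.$$

In the same way we obtain $\mathcal G_-\subset\mathcal G$ with

$$\Phi_\alpha\le0\ \text{ on }\mathcal G_-,\qquad\dim\mathcal G_-=h_\alpha+l-n_Y(\alpha)\ge n-j+1.$$

Since $\beta_1<\beta$ and $\alpha_1>\alpha$, the form $\Phi_{\beta_1}$ is positive definite on $\mathcal G_+$, and $\Phi_{\alpha_1}$ is negative definite on $\mathcal G_-$.

*Step 4: passing to a graph.* Let $[V\ V_\perp]$ be orthogonal. Choose $X_1,Y_1$ so that, for $\delta=0$, the columns of

$$\begin{pmatrix}V&X_1+\delta V_\perp\\ Y&Y_1+\delta AV_\perp\end{pmatrix}$$

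form a basis of $\mathcal G$. For every $\delta$, their span contains $\mathcal G_0$ and lies in $\mathcal G_1$. The upper block row has determinant $\pm\det(V_\perp^TX_1+\delta I)$, which is nonzero for small $\delta\ne0$. The span is then the graph of a matrix $B\in\mathcal A$.

We move $\mathcal G_\pm$ along with this basis. For small $\delta$, the two definiteness properties persist. Hence $\|Bx\|>\beta_1\|x\|$ for all nonzero $x$ in a subspace of dimension $i$, and $\|Bx\|<\alpha_1\|x\|$ for all nonzero $x$ in a subspace of dimension $n-j+1$. By the minimax theorem, $\sigma_i(B)>\beta_1$ and $\sigma_j(B)<\alpha_1$. $\square$

### 4.3. Optimal counts and bounds

We can now answer the question of §1.

**Corollary 4.3.** *Assume (4.1), and let $0<\alpha<\beta$. Then*

$$\min_{B\in\mathcal A}\ \#\{h:\alpha\le\sigma_h(B)\le\beta\}=\lim_{\varepsilon\downarrow0}\kappa(\alpha-\varepsilon,\beta+\varepsilon).$$

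*Proof.* By Lemma 4.2, the integer $\kappa(\alpha-\varepsilon,\beta+\varepsilon)$ has a constant value $\kappa_0$ for small $\varepsilon>0$. For a given $B$ and small $\varepsilon$, the intervals $[\alpha,\beta]$ and $(\alpha-\varepsilon,\beta+\varepsilon)$ contain the same singular values. By Theorem 3.2, the minimum is at least $\kappa_0$.

Take $i=\max\{k,l\}$ and $j=i+\kappa_0+1\le n+1$. Then $\sigma_j(Y)=\sigma_j(Z)=0$, and the indices $i-n+l$ and $i-m+k$ are nonpositive. So (b) of Theorem 4.1 holds for the endpoints $\alpha-\varepsilon$ and $\beta+\varepsilon$. We obtain a $B\in\mathcal A$ with $\sigma_i(B)>\beta$ and $\sigma_j(B)<\alpha$. It has at most $\kappa_0$ singular values in $[\alpha,\beta]$. $\square$

Lehmann's intervals are usually combined with a rough bound for one eigenvalue to obtain accurate bounds for others. Here is the counterpart for singular values.

**Corollary 4.4.** *Assume (4.1), and let $1\le i<j\le n$. Put $\sup\emptyset=0$ and $\inf\emptyset=\infty$.*

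(a) *If $\sigma_i(A)\ge\beta>0$, then*

$$\sigma_j(A)\ge\alpha_*:=\max\bigl\{\sigma_j(Y),\ \sigma_j(Z),\ \sup\{\alpha\in(0,\beta):\kappa(\alpha,\beta)\ge j-i\}\bigr\}.$$

(b) *If $\sigma_j(A)\le\alpha$ with $\alpha>0$, then*

$$\sigma_i(A)\le\beta_*:=\min\bigl\{\sigma_{i-n+l}(Y),\ \sigma_{i-m+k}(Z),\ \inf\{\beta>\alpha:\kappa(\alpha,\beta)\ge j-i\}\bigr\}.$$

*These bounds are optimal in the following sense. Statement (a) of Theorem 4.1 holds for every $\alpha\in(\alpha_*,\beta)$ in the first case, and for every $\beta\in(\alpha,\beta_*)$ in the second.*

*Proof.* In the first case, all singular values of $A$ in $(\alpha,\beta)$ have an index greater than $i$. If there are at least $j-i$ of them, then $\sigma_j(A)>\alpha$. With Lemma 2.1 and Theorem 3.2, this gives the bound.

For $\alpha\in(\alpha_*,\beta)$, the first and third inequalities of Theorem 4.1(b) hold by the definition of $\alpha_*$. The second follows from Lemma 2.1, applied to $A$. The second case is proved in the same way, with the roles of the endpoints exchanged. $\square$

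## 5. Bounds in terms of residual norms

In this section $k=l$. Let $\theta_1\ge\dots\ge\theta_k$ be the singular values of $H$, and put

$$a=\|AV-UH\|,\qquad b=\|A^TU-VH^T\|.$$

Assumption (4.1) is needed only for the statements on sharpness.

**Proposition 5.1.** *For $0<\alpha<\beta$, the count $\kappa(\alpha,\beta)$ is at least the number of indices $h$ for which $F(\theta_h)>0$, where*

$$F(\theta)=(\theta^2-\alpha^2)(\beta^2-\theta^2)-\theta^2(a^2+b^2)-2\alpha\beta ab-a^2b^2. \tag{5.1}$$

*For $k=1$, equality holds.*

*Proof.* The two residual matrices are orthogonal to $U$ and $V$, respectively. Therefore $Y^TY\preceq H^TH+a^2I$ and $Z^TZ\preceq HH^T+b^2I$, with equality if $k=1$. In the bases of singular vectors of $H$, the matrix $L_\gamma$ is thus bounded above by the direct sum of

$$\begin{pmatrix}\theta^2+b^2+p&-\omega\theta\\ -\omega\theta&\theta^2+a^2+q\end{pmatrix},\qquad\theta=\theta_1,\dots,\theta_k.$$

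By (3.1), the determinant of this block is

$$-F(\theta)+\alpha\beta\,(\gamma^{1/2}a-\gamma^{-1/2}b)^2. \tag{5.2}$$

The second term does not depend on $\theta$, and its infimum over $\gamma>0$ is zero. $\square$

If $k=1$ and $ab>0$, then the best weight is $\gamma=b/a$. Equal weights are best only when the two residual norms agree.

### 5.1. A bound of Kahan type

According to [6, Th. 4.5], the $\theta_h$ can be matched with singular values of $A$ at a distance of at most $\max\{a,b\}$. After a shift of the centers, the maximum can be replaced by the mean.

**Theorem 5.2.** (Cf. [6, Th. 4.5], [13, Th. 11.5.1]) *There are distinct indices $1',\dots,k'$ such that*

$$\Bigl|\,\sigma_{h'}(A)-\sqrt{\theta_h^2+\tfrac14(a-b)^2}\,\Bigr|\le\frac{a+b}2\qquad(1\le h\le k).$$

*If $k=1$ and $n\ge2$, then every interval $[\alpha,\beta]$ with $0<\alpha<\beta$ that contains a singular value of each $B\in\mathcal A$ has length at least $a+b$.*

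*Proof.* Let $f_\pm(\theta)=(\theta^2+\frac14(a-b)^2)^{1/2}\pm\frac12(a+b)$. Both functions increase with $\theta\ge0$. We use the following rearrangement of (5.1):

$$F(\theta)=\theta^2\bigl[(\beta-\alpha)^2-(a+b)^2\bigr]-(\alpha\beta+ab-\theta^2)^2. \tag{5.3}$$

First we show that

$$0<\alpha<f_-(\theta)\quad\text{and}\quad\beta>f_+(\theta)\qquad\Longrightarrow\qquad F(\theta)>0. \tag{5.4}$$

Abbreviate $f_\pm=f_\pm(\theta)$ and $s=a+b=f_+-f_-$. Note that $f_-f_+=\theta^2-ab$ and $f_-\le\theta\le f_+$. Write $\alpha=f_--x$ and $\beta=f_++y$, with $0<x<f_-$ and $y>0$. Then (5.3) becomes

$$F(\theta)=\theta^2(x+y)(x+y+2s)-(\alpha y-f_+x)^2.$$

The last square is at most $\max\{\alpha^2y^2,\ f_+^2x^2\}$. We have $\alpha^2y^2\le\theta^2y^2$. Furthermore,

$$x(f_+^2-\theta^2)\le f_-(f_+^2-f_-f_+)\le\theta^2s,$$

so $f_+^2x^2\le\theta^2x(x+s)$. Both bounds are smaller than $\theta^2(x+y)(x+y+2s)$, which proves (5.4).

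Next we claim that, for $1\le i\le j\le k$, the interval $[f_-(\theta_j),f_+(\theta_i)]$ contains at least $j-i+1$ singular values of $A$. If $f_-(\theta_j)>0$, apply (5.4), Proposition 5.1, and Theorem 3.2 to a slightly larger open interval, and let it shrink.

If $f_-(\theta_j)\le0$, we use that $f_+(\theta)$ is the norm of $\left(\begin{smallmatrix}\theta&b\\a&\theta\end{smallmatrix}\right)$. By Lemma 2.1,

$$\sigma_{n-k+i}(A)\le\sigma_i(Y)\le(\theta_i^2+a^2)^{1/2}\le f_+(\theta_i).$$

So the interval contains at least $k-i+1$ singular values, and the claim follows.

Now take any subfamily of the intervals $[f_-(\theta_h),f_+(\theta_h)]$. A connected component of its union has the form $[f_-(\theta_j),f_+(\theta_i)]$, where $i$ and $j$ are the smallest and largest indices involved. By the claim, it contains at least as many singular values as members of the subfamily. Hall's marriage theorem gives the matching.

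Finally, by (5.3), $F(\theta)>0$ requires $\beta-\alpha>a+b$. The last statement therefore follows from Proposition 5.1 and Corollary 4.3. $\square$

The new center lies between $\theta_h$ and $\theta_h+\frac12|a-b|$. Each new interval is therefore contained in the interval of radius $\max\{a,b\}$ around $\theta_h$. It is half as long when one residual vanishes.

### 5.2. Bounds of Kato–Temple type

For one pair of vectors, Corollary 4.4 has a closed form.

**Theorem 5.3.** (Cf. [9]) *Let $m\ge n\ge2$, let $u,v$ be unit vectors with $\theta=u^TAv\ge0$, and let $a=\|Av-\theta u\|$ and $b=\|A^Tu-\theta v\|$.*

(a) *If $\sigma_{n-1}(A)\ge\beta>0$ and $\Delta:=\beta^2-\theta^2>\max\{a^2,b^2\}$, then*

$$\sigma_{\min}(A)\ge\max\Bigl\{0,\ \frac{\theta\sqrt{(\Delta-a^2)(\Delta-b^2)}-\beta ab}{\Delta}\Bigr\}.$$

(b) *If $\sigma_2(A)\le\alpha$ with $0<\alpha<\theta$, and $\Delta:=\theta^2-\alpha^2$, then*

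$$\sigma_{\max}(A)\le\frac{\theta\sqrt{(\Delta+a^2)(\Delta+b^2)}+\alpha ab}{\Delta}.$$

*Both bounds are optimal in the sense of Corollary 4.4.*

*Proof.* In case (a), we regard (5.1) as a polynomial in $\alpha$:

$$F=-\Delta\alpha^2-2\beta ab\,\alpha+\theta^2(\Delta-a^2-b^2)-a^2b^2.$$

Its roots are $\bigl(-\beta ab\pm\theta\sqrt{(\Delta-a^2)(\Delta-b^2)}\bigr)/\Delta$. The smaller root is nonpositive, and the larger is at most $\theta<\beta$. By Proposition 5.1, the stated bound is $\alpha_*$ for $(i,j)=(n-1,n)$.

In case (b),

$$F=\Delta\beta^2-2\alpha ab\,\beta-\theta^2(\Delta+a^2+b^2)-a^2b^2.$$

As a polynomial in $\beta$, this has one negative root. Its positive root is the stated bound, which is at least $\theta>\alpha$. So the bound is $\beta_*$ for $(i,j)=(1,2)$. $\square$

When $\theta,a,b\ll\beta$, the fraction in (a) is approximately

$$\theta\Bigl(1-\frac{a^2+b^2}{2\beta^2}\Bigr)-\frac{ab}\beta.$$

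The squares of the residual norms cause only a relative error. The remaining absolute error is governed by their product, so one very small residual can compensate for a much larger one on the other side.

## 6. Various aspects of the tests

### 6.1. Computing the count

Any single weight gives a valid bound, and the maximum over all weights is a finite computation. The coefficients of the characteristic polynomial of $L_\gamma$ involve $\omega$ only through $\omega^2$. They are Laurent polynomials in $\gamma$, with exponents between $-l$ and $k$.

Take the coefficient of lowest order that does not vanish identically. It has at most $k+l$ positive zeros. On each of the remaining open intervals, the rank of $L_\gamma$ is constant, and hence so is its inertia. The maximum of $\nu_-$ is attained on an open set, so at most $k+l+1$ inertia computations determine $\kappa$.

The standard JDSVD algorithm [6, Alg. 4.1] stores $AV$ and uses one product with $A^T$ per step for the residual. If this product is applied to the new column of $U$ instead, both $A^TU$ and the residual are available. The tests then need extra storage, but no extra products with $A$ or $A^T$.

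### 6.2. Bidiagonalization

Suppose that $AV=UH$, as in Lanczos bidiagonalization. Then $Y^TY=H^TH$ and $ZH=A^TAV$. The Schur complement

$$S_\gamma=Y^TY+qI-\omega^2H^T(Z^TZ+pI)^{-1}H$$

has as many negative eigenvalues as $L_\gamma$. Expansion in powers of $1/p$ gives

$$\lim_{\gamma\to\infty}pS_\gamma=V^T(A^TA-\alpha^2I)(A^TA-\beta^2I)V.$$

So in this situation Lehmann's test for $A^TA$ is a limit of the family. If $A^TU=VH^T$, the test for $AA^T$ arises likewise as $\gamma\to0$. For general search spaces, neither of these two tests can be formed from the data.

### 6.3. Comparison with the augmented matrix

For small $\delta>0$, take

$$A=\begin{pmatrix}\delta^3&\delta^3\\ \delta&1\end{pmatrix},\qquad u=v=\begin{pmatrix}1\\0\end{pmatrix},$$

with the a priori bound $\sigma_1(A)\ge\beta=1$. Then $\theta=b=\delta^3$ and $a=\delta$. Theorem 5.3(a) gives

$$\sigma_{\min}(A)\ge\delta^3\bigl(1-\delta+\mathcal O(\delta^2)\bigr),$$

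and the true value has the same expansion.

By (5.2), the test with $\gamma=1$ certifies the interval $(\alpha,1)$ only if

$$(\theta^2-\alpha^2)(1-\theta^2)>(\theta^2+\alpha)(a^2+b^2)+a^2b^2.$$

This requires $\alpha<\theta^2/a^2=\delta^4$. Lehmann's bound for the augmented matrix, computed from the same data, is therefore too small by a factor that is unbounded as $\delta\to0$. For $\delta=10^{-2}$, it is at most $10^{-8}$, whereas the new bound and the true value are both approximately $9.9\cdot10^{-7}$.

## 7. Conclusions

For search spaces of dimension at most $\min\{m,n\}/2$, we have determined how many singular values the products $AV$ and $A^TU$ force into a closed interval $[\alpha,\beta]$ with $0<\alpha<\beta$. The count is read off from the inertia of a one-parameter family of matrices of order $k+l$. The tests are valid without the restriction on the dimensions.

Equal weights give Lehmann's test for the augmented matrix. The gain from other weights can be large when a singular value is small and the left and right residuals differ in size. Our analysis assumes exact arithmetic and treats one interval at a time. We have not determined which counts can be attained simultaneously in several disjoint intervals.
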